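# A DONTCHEV–ROCKAFELLAR THEOREM FOR FINITE UNIONS OF POLYHEDRA AND ITS APPLICATIONS TO M-STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar proved that, for a smooth variational inequality over a convex polyhedron, the Aubin property under canonical perturbations makes the solution mapping locally single-valued. We determine what replaces this theorem when the set is an arbitrary finite union of convex polyhedra and the normal cone is the limiting one. For continuously differentiable systems, the Aubin property holds if and only if the solution mapping is locally a Lipschitz $m$-valued function, where $m$ depends only on the set and the reference pair, and not on the functions in the system. We characterize the property by a geometric matching condition and the signs of finitely many determinants. When it holds, $m=1$ exactly if the normal cone mapping agrees locally with that of a convex polyhedron, while for $m>1$ there may be no continuous selection. For programs with twice continuously differentiable data over such sets, we obtain a necessary and sufficient second-order condition for the Aubin property of the M-stationary pair mapping. Under complementarity, vertical complementarity, or vanishing constraints, this property is equivalent to strong regularity.

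**Key words.** disjunctive program, mathematical program with equilibrium constraints, M-stationarity, Aubin property, strong regularity, multiple-valued function

**AMS subject classifications.** 49J53, 49K40, 90C31, 90C33

## 1. Introduction.

We study the parametric program

$$(\mathrm{MPGC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda,$$

where $x\in\mathbb R^n$, the functions $f$ and $F$ are twice continuously differentiable, and $\Lambda\subseteq\mathbb R^l$ is a finite union of convex polyhedra. The model covers mathematical programs with equilibrium constraints (MPECs) in complementarity form, as well as programs with vanishing, switching, or cardinality constraints. Let $L(x,p;y):=f(x,p)+y^TF(x,p)$, and let $\mathcal N_\Lambda$ be the limiting normal cone. At a reference parameter $p^*$, the canonically perturbed *stationary pair mapping* is

$$\mathcal K(a,b):=\{(x,y)\mid \nabla_xL(x,p^*;y)=a,\ y\in\mathcal N_\Lambda(F(x,p^*)+b)\}.\tag{1.1}$$

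For an MPEC, its elements are the Mordukhovich (M-) stationary pairs. After adding a slack variable, (1.1) becomes a special case of

$$S(q):=\{(z,y)\mid \Phi(z,y)=q,\ y\in\mathcal N_\Lambda(z)\},\tag{1.2}$$

where $\Phi:\mathbb R^{2l}\to\mathbb R^l$ is continuously differentiable. The generalized equation $q\in\phi(z)+\mathcal N_\Lambda(z)$ is another special case.

For a convex polyhedron, Lipschitz stability of such systems is well understood. Robinson introduced strong regularity [21] and characterized it by the signs of finitely many determinants [22]; see [13, 20] for other proofs. Dontchev and Rockafellar [4] showed that the Aubin property, which does not ask for uniqueness, already implies strong regularity. Their theorem has since been extended to semidefinite programs [2] and to $C^2$-cone reducible convex sets [16]. Related criteria are known for convex composite problems [9] and for definable prox-regular functions [19]. All of these results assume convexity or prox-regularity, and a finite union of polyhedra is prox-regular only where it is locally convex.

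For nonconvex $\Lambda$, Levy and Mordukhovich [15] studied the Aubin property by means of coderivatives. The coderivative criterion [23, Theorem 9.40] tests the property, but does not say how many solutions there are or how they fit together. Guo, Lin, and Ye [12] asked what stability M-stationarity possesses. They proved calmness of the stationary pair mapping under a second-order condition, but calmness allows stationary pairs to disappear, as they do in an example from [14]. Strong stability in Kojima's sense has been characterized under linear independence for complementarity [11, 14], switching [24], and cardinality constraints [25]. To our knowledge, the structure of (1.2) under the Aubin property has not been determined for a general finite union of polyhedra.

We show that the Dontchev–Rockafellar theorem is the case $m=1$ of the following statement. *If $S$ has the Aubin property, then locally it is a Lipschitz $m$-valued function, with exactly $m$ distinct values for almost every $q$. The integer $m$ is determined by $\Lambda$ and the reference pair alone.* Thus every system with the Aubin property at a given pair has the same number of local solutions as the stationarity system for projecting onto $\Lambda$. Moreover, the Aubin property is equivalent to a matching condition on $\Lambda$ together with a sign condition on determinants. If the matching condition fails, no choice of $\Phi$ has the property.

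The $m$ solutions need not split into single-valued branches. In every dimension $l\ge2$, we give a projection problem whose stationary pair mapping has the Aubin property and no continuous selection. The theorem therefore cannot be obtained by applying the convex theory to one branch at a time. Its main step is a nonlinear homotopy, which also yields Robinson's homeomorphism theorem when $\Lambda$ is convex.

Section 2 contains background material. In section 3 we introduce the matching condition and prove that the number of solutions is independent of the data. Section 4 contains the main result, Theorem 4.2, and the results on selections. Section 5 treats $(\mathrm{MPGC}_p)$ and its special cases.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, $K^\circ$ for the polar of a cone $K$, and $\Phi'$ for the Jacobian of $\Phi$. A *facet* is a face of codimension one. Cubes are closed and have nonempty interior.

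## 2. Preliminaries.

Throughout, $\Gamma:=\operatorname{gph}\mathcal N_\Lambda$ and $w^*=(z^*,y^*)\in\Gamma$.

**2.1. Variational analysis and set-valued mappings.** We use the tangent cone $\mathcal T_\Lambda$ and the regular normal cone $\widehat{\mathcal N}_\Lambda=\mathcal T_\Lambda^\circ$ of [23]. The set $\Gamma$ is the closure of $\operatorname{gph}\widehat{\mathcal N}_\Lambda$.

DEFINITION 2.1. *A set-valued mapping $S$ has the* Aubin property *at $(q^*,w^*)\in\operatorname{gph}S$ if there are $\kappa>0$ and neighborhoods $P$ of $q^*$ and $U$ of $w^*$ such that*

$$\operatorname{dist}(w,S(q'))\le\kappa\|q-q'\|\qquad\forall q,q'\in P,\ \forall w\in S(q)\cap U.$$

Following Almgren (see [3]), a *$k$-valued function* takes as values unordered $k$-tuples of points, with repetitions allowed. The distance between two tuples is $\min_\pi\max_i\|w_i-w'_{\pi(i)}\|$, where $\pi$ ranges over permutations.

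DEFINITION 2.2. *The mapping $S$ has a* Lipschitz $k$-valued localization *at $(q^*,w^*)$ if there are neighborhoods $P$ of $q^*$ and $U$ of $w^*$, and a Lipschitz $k$-valued function on $P$, whose value at $q$ lists exactly the points of $S(q)\cap U$, each at least once. For $k=1$ we say that the system is* strongly regular.

Such a localization clearly implies the Aubin property. We also need a case of the Lyusternik–Graves theorem [5, section 3F].

PROPOSITION 2.1. *If the mapping* (1.2) *has the Aubin property at $(\Phi(w^*),w^*)$, then it retains this property when $\Phi$ is replaced by its linearization at $w^*$.*

**2.2. The graph of the limiting normal cone.** Near the origin, $\Lambda-z^*$ coincides with $T:=\mathcal T_\Lambda(z^*)$. Fix a *fan* $\mathcal P$ with union $T$. This is a finite family of convex polyhedral cones, closed under taking faces, in which any two members meet in a common face. One obtains such a family by cutting $T$ with all hyperplanes in its description.

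For $\sigma\in\mathcal P$, let $V_\sigma:=\operatorname{span}\sigma$, and let $P_\sigma$ be the orthogonal projection onto $V_\sigma$. We say that $\tau\in\mathcal P$ *covers* $\sigma$ if $\sigma$ is a facet of $\tau$. In this case, let $r_{\sigma\tau}$ be the unit vector in $V_\tau\cap V_\sigma^\perp$ with $\tau\subseteq V_\sigma+\mathbb R_+r_{\sigma\tau}$. Distinct covers of $\sigma$ have distinct vectors $r_{\sigma\tau}$. Two covers are *opposite* if their vectors sum to zero.

On $\operatorname{ri}\sigma$, the regular normal cone of $T$ equals

$$N_\sigma=\{y\in V_\sigma^\perp\mid y^Tr_{\sigma\tau}\le0\ \text{for all covers }\tau\text{ of }\sigma\}.\tag{2.1}$$

Equivalently, $y\in N_\sigma$ if $y$ vanishes on $\sigma$ and is nonpositive on every member containing $\sigma$. Hence

$$N_\sigma\cap V_\tau^\perp\subseteq N_\tau\qquad\text{whenever }\sigma\subseteq\tau.\tag{2.2}$$

Call $\sigma$ *visible* if $N_\sigma$ spans $V_\sigma^\perp$. By (2.1), a member with two opposite covers is not visible. Put

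$$\mathcal A:=\{\sigma\in\mathcal P\mid\sigma\text{ is visible and }y^*\in N_\sigma\}.$$

When $y^*\in N_\sigma$, the tangent cone of $N_\sigma$ at $y^*$ is

$$D_\sigma:=N_\sigma+\mathbb Ry^*=\{\eta\in V_\sigma^\perp\mid\eta^Tr_{\sigma\tau}\le0\ \text{for all covers }\tau\text{ of }\sigma\text{ with }\tau\perp y^*\}.\tag{2.3}$$

For each cover $\tau$ appearing in (2.3), the inclusion (2.2) gives

$$y^*\in N_\tau,\qquad D_\sigma\cap V_\tau^\perp\subseteq D_\tau.\tag{2.4}$$

For $\sigma\in\mathcal A$, we call $C_\sigma:=\sigma\times D_\sigma$ a *cell*. It spans the $l$-dimensional space $V_\sigma\times V_\sigma^\perp$. The next result is an explicit polyhedral form of the dimension theorem in [6].

PROPOSITION 2.2. *Near the origin, $\Gamma-w^*$ coincides with the cone $\widehat\Gamma:=\bigcup_{\sigma\in\mathcal A}C_\sigma$.*

*Proof.* Taking closures gives $\operatorname{gph}\mathcal N_T=\bigcup_{\sigma\in\mathcal P}\sigma\times N_\sigma$. If $\sigma$ is not visible, one of the inequalities in (2.1) is an equality on all of $N_\sigma$. By (2.2), we then have $\sigma\times N_\sigma\subseteq\tau\times N_\tau$ for the corresponding cover $\tau$. Repeating this step shows that the visible members suffice in the union. It remains to discard those with $y^*\notin N_\sigma$ and to note that $N_\sigma-y^*$ and $D_\sigma$ agree near the origin. ∎

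## 3. The matching condition and the number of solutions.

This section concerns a linear map $\Pi:\mathbb R^{2l}\to\mathbb R^l$ restricted to $\widehat\Gamma$. The map $J(z,\eta):=z+\eta$ is an isomorphism from the span of each cell onto $\mathbb R^l$, and we use it to orient the cell. In these coordinates, the determinant of $\Pi$ on $C_\sigma$ is

$$\delta_\sigma:=\det\big(u\mapsto\Pi(P_\sigma u,\,u-P_\sigma u)\big).$$

DEFINITION 3.1. *The* matching condition *holds at $w^*$ if, for every $\sigma\in\mathcal A$ and every facet $\varphi$ of $\sigma$, one of the following holds:*

(M1) *$\varphi\in\mathcal A$ and $D_\sigma=D_\varphi\cap V_\sigma^\perp$.*

(M2) *$\varphi$ has a cover $\sigma^-\in\mathcal A$ opposite to $\sigma$, and $D_{\sigma^-}=D_\sigma$.*

*Two members of $\mathcal A$ are* partners *if one covers the other or if they are opposite. A* sheet *is a connected component $\Sigma$ of the resulting graph on $\mathcal A$, and $|\Sigma|$ is the union of its cells. The map $\Pi$ is* coherent *if the numbers $\delta_\sigma$, $\sigma\in\mathcal A$, are nonzero and have constant sign on each sheet.*

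The alternatives (M1) and (M2) exclude each other, because $\varphi$ is not visible in case (M2). Theorem 4.2, applied to $\Phi=J$, will show that the matching condition does not depend on the fan.

LEMMA 3.1. *Under the matching condition, the following hold.*

(i) *The cells of two partners intersect in a common facet. The map $J$ sends them to opposite sides of the hyperplane spanned by the image of that facet.*

(ii) *Every facet of a cell is shared in this way with exactly one partner.*

(iii) *If $\sigma$ belongs to a sheet $\Sigma$, every face of $D_\sigma$ equals $D_\tau$ for some $\tau\in\Sigma$.*

(iv) *The cells of distinct members that are not partners intersect in dimension at most $l-2$.*

*Proof.* Suppose that $\sigma\in\mathcal A$ covers $\varphi\in\mathcal A$, and put $r:=r_{\varphi\sigma}$. Then (M1) holds. By (2.3), $D_\sigma$ is the facet of $D_\varphi$ defined by the inequality $\eta^Tr\le0$. Thus $C_\sigma\cap C_\varphi=\varphi\times D_\sigma$ is a facet of both cells. The function $r^TJ$ is nonnegative on $C_\sigma$ and nonpositive on $C_\varphi$. For opposite partners, (M2) gives the same conclusions with $C_{\sigma^-}$ in place of $C_\varphi$. This proves (i).

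A facet of $C_\sigma$ of the form $\varphi\times D_\sigma$ has exactly one partner, given by (M1) or (M2). Any other facet has the form $\sigma\times D'$, where $D'$ is a facet of $D_\sigma$. By (2.3), $D'=D_\sigma\cap V_\tau^\perp$ for a cover $\tau\perp y^*$. By (2.4) and a dimension count, $\tau\in\mathcal A$. Then (M1) gives $D_\tau=D'$. This equality determines $V_\tau$, and hence $\tau$, since $\sigma$ has no opposite covers. This proves (ii), and iteration gives (iii).

For (iv), let $\sigma\ne\tau$ and $\varphi:=\sigma\cap\tau$. Then

$$\dim(C_\sigma\cap C_\tau)\le\dim\varphi+l-\dim(V_\sigma+V_\tau).$$

If the left side is at least $l-1$, then $\dim(V_\sigma+V_\tau)\le\dim\varphi+1$. So one of $\sigma,\tau$ covers the other, or they are opposite. ∎

For piecewise affine maps of $\mathbb R^l$, openness is known to force a common sign of the determinants; see [10, 22]. On $\widehat\Gamma$, it also forces the matching condition.

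THEOREM 3.1. *If $\Pi:\widehat\Gamma\to\mathbb R^l$ is an open map, then the matching condition holds and $\Pi$ is coherent.*

*Proof.* Fix $\sigma\in\mathcal A$. Call $\eta\in\operatorname{ri}D_\sigma$ *generic* if $\eta\notin V_\tau^\perp$ for every $\tau\in\mathcal P$ with $V_\tau\not\subseteq V_\sigma$. This excludes finitely many proper subspaces of $V_\sigma^\perp$, so generic points are dense in $D_\sigma$. Let $\eta$ be generic.

If $z\in\operatorname{ri}\sigma$ and $(z,\eta)\in C_\tau$, then $\sigma\subseteq\tau$ and $V_\tau\subseteq V_\sigma$, so $\tau=\sigma$. Openness at $(z,\eta)$ therefore gives $\delta_\sigma\ne0$.

Now let $\varphi$ be a facet of $\sigma$, and let $z\in\operatorname{ri}\varphi$. If $(z,\eta)\in C_\tau$, then $\varphi\subseteq\tau$ and $V_\tau\subseteq V_\sigma$. Hence $\tau$ is $\sigma$, $\varphi$, or a cover $\sigma^-$ of $\varphi$ opposite to $\sigma$. At most one of the last two belongs to $\mathcal A$.

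If $C_\sigma$ were the only cell containing $(z,\eta)$, then $\Pi$ would map a neighborhood of this point into a half-space with $\Pi(z,\eta)$ on its boundary. This contradicts openness. Hence one of $\varphi,\sigma^-$, say $\tau$, belongs to $\mathcal A$, and $D_\tau$ contains every generic $\eta$. By density, $D_\sigma\subseteq D_\tau$. If $\tau=\varphi$, then (2.4) gives (M1). If $\tau=\sigma^-$, exchanging $\sigma$ and $\sigma^-$ gives (M2).

Near $(z,\eta)$, the set $\widehat\Gamma$ now consists of $C_\sigma$ and $C_\tau$. If $\delta_\sigma\delta_\tau<0$, then by Lemma 3.1(i) the map $\Pi$ sends both cells to the same side of a hyperplane through $\Pi(z,\eta)$. This again contradicts openness. Every pair of partners arises in this way, so $\Pi$ is coherent. ∎

For the rest of the section, assume the matching condition. It allows Brouwer degree to be defined on each sheet $\Sigma$. Let $B\subseteq\mathbb R^{2l}$ be a cube. A family $h$ of continuous maps $h_\sigma:C_\sigma\cap B\to\mathbb R^l$, $\sigma\in\Sigma$, is *compatible* if the maps of any two partners agree on their common facet. No agreement is required where other cells intersect. The pair $(h,q)$ is *admissible* if, in addition, $q\notin h_\sigma(C_\sigma\cap\partial B)$ for every $\sigma\in\Sigma$.

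LEMMA 3.2. *One can assign an integer $\deg_\Sigma(h,B,q)$ to each admissible pair so that the following hold.*

(D1) *The integer is constant along homotopies of admissible pairs.*

(D2) *Suppose that the maps $h_\sigma$ are continuously differentiable and that every preimage of $q$ under $h_\sigma$ lies in $\operatorname{ri}C_\sigma$ and has nonzero Jacobian determinant. Then the integer is the sum of the signs of these determinants.*

*Proof.* Triangulate $B$ so that each $C_\sigma\cap B$ is a subcomplex. Let $c_\sigma$ be the sum of its $l$-simplices, oriented by $J$. An $(l-1)$-simplex of $\partial c_\sigma$ that is not contained in $\partial B$ lies in a facet of $C_\sigma$. By Lemma 3.1(i)–(ii), it occurs with the opposite sign in the boundary of the partner's chain.

By compatibility, $\sum_{\sigma\in\Sigma}(h_\sigma-q)_\#c_\sigma$ is therefore a relative cycle. Define the degree to be its class in $H_l(\mathbb R^l,\mathbb R^l\setminus\{0\})\cong\mathbb Z$. The same cancellation holds for the prism chains of a compatible homotopy, which proves (D1). Excision gives (D2). ∎

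DEFINITION 3.2. *Let $B$ be a cube centered at the origin. Put $m_\Sigma:=\deg_\Sigma(J,B,0)$. The sum $m:=\sum_\Sigma m_\Sigma$ is the* multiplicity *of $\Lambda$ at $w^*$.*

By (D1), (D2), and homogeneity, almost every $q$ has exactly $m_\Sigma$ preimages under $J$ in $|\Sigma|$, and exactly $m$ in $\widehat\Gamma$. In particular, $m_\Sigma\ge1$, and $m$ depends only on $\Lambda$ and $w^*$. If $\alpha(K)$ denotes the fraction of the unit ball occupied by a cone $K$, integration gives

$$m=\sum_{\sigma\in\mathcal A}\alpha(\sigma+D_\sigma).\tag{3.1}$$

In general, the signs of the determinants do not fix the number of preimages. For example, a piecewise linear map on five planar sectors with positive determinants may wind once or twice. The next theorem shows that this ambiguity does not occur for coherent linear maps on $\widehat\Gamma$. It extends Robinson's theorem [22], which corresponds to convex $\Lambda$.

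THEOREM 3.2. *Suppose that the matching condition holds and that $\Pi$ is coherent. Let $\varepsilon_\Sigma$ be the common sign of the numbers $\delta_\sigma$ on a sheet $\Sigma$. Then*

$$\deg_\Sigma(\Pi,B,0)=\varepsilon_\Sigma m_\Sigma$$

*for every cube $B$ centered at the origin. Hence almost every point of $\mathbb R^l$ has exactly $m_\Sigma$ preimages under $\Pi$ in $|\Sigma|$.*

*Proof. Step 1: normalization.* A polyhedral cone and its facets have the same lineality space. Hence the cones $D_\sigma$, $\sigma\in\Sigma$, have a common lineality space, which we denote by $W^\perp$. Thus

$$V_\sigma\subseteq W,\qquad D_\sigma=W^\perp\oplus E_\sigma,$$

where $E_\sigma:=D_\sigma\cap W$ is pointed. By Lemma 3.1(iii), the family $\mathcal E:=\{E_\sigma\mid\sigma\in\Sigma\}$ is closed under taking faces. In particular, some $\sigma_0\in\Sigma$ has $E_{\sigma_0}=\{0\}$ and $V_{\sigma_0}=W$.

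Compose $\Pi$ with the inverse of the matrix defining $\delta_{\sigma_0}$. This multiplies the degree by $\varepsilon_\Sigma$ and makes all $\delta_\sigma$, $\sigma\in\Sigma$, positive. With $Me:=\Pi(0,e)$, the new map satisfies

$$\Pi(z,\eta+e)=z+\eta+Me\qquad(z\in\sigma,\ \eta\in W^\perp,\ e\in E_\sigma).$$

We must show that its degree is $m_\Sigma$. In the orthogonal decomposition $\mathbb R^l=V_\sigma\oplus W^\perp\oplus\operatorname{span}E_\sigma$, the matrix defining $\delta_\sigma$ is block triangular and is the identity on the first two summands. Writing $\operatorname{pr}$ for metric projection, we obtain

$$\det(\operatorname{pr}_UM|_U)>0\qquad\text{for }U=\operatorname{span}E,\ E\in\mathcal E.\tag{3.2}$$

The determinant on the zero space is understood to be $1$.

*Step 2: for $E\in\mathcal E$ and $e\in E\setminus\{0\}$, there is $\xi\in E$ with $\xi^TMe>0$.* This is a conic form of a property of P-matrices due to Gale and Nikaido [8]. On $U:=\operatorname{span}E$, consider

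$$g(u):=\operatorname{pr}_UM^T\operatorname{pr}_E(u)+u-\operatorname{pr}_E(u).$$

The cones $E'+(E^\circ\cap U\cap E'^\perp)$, with $E'$ a face of $E$, subdivide $U$. On each of them, $g$ is linear, and its determinant equals the determinant in (3.2) for $E'$. Hence $g$ vanishes only at the origin and has positive Brouwer degree. Being positively homogeneous, it is onto.

We can therefore write $e=\operatorname{pr}_UM^T\xi+\zeta$ with $\xi\in E$ and $\zeta\in E^\circ$. Multiplying by $e$ gives $0<\|e\|^2\le\xi^TMe$.

*Step 3: a consistent choice of $\xi$.* We construct continuous, positively homogeneous maps $\xi_E:E\to E$, $E\in\mathcal E$, such that

$$\xi_E(e)^TMe>0\quad(e\ne0),\qquad\xi_E|_{E'}=\xi_{E'}\quad\text{for every face }E'\text{ of }E.\tag{3.3}$$

Start with $\xi_{\{0\}}=0$ and use induction on $\dim E$. Let $\Delta$ be a compact polytope that is a base of the pointed cone $E$. The maps on the proper faces agree on intersections, so they define a continuous map on the relative boundary of $\Delta$. Extend it to $\Delta$ by Tietze's theorem, and project its values onto $E$. The result satisfies the inequality in (3.3) near the boundary.

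By Step 2, every point of $\operatorname{ri}\Delta$ has a neighborhood, disjoint from the boundary, on which some constant $\xi\in E$ satisfies that inequality. For fixed $e$, the conditions $\xi\in E$ and $\xi^TMe>0$ define a convex set. A partition of unity therefore combines these maps without changing the boundary values. Homogeneous extension gives $\xi_E$.

*Step 4: the homotopy.* On $C_\sigma$, with $E=E_\sigma$ and $t\in[0,1]$, define

$$\begin{aligned}h^t_\sigma(z,\eta+e)&:=z+\eta+(1-t)Me+t\,\xi_E(e),\\ k^t_\sigma(z,\eta+e)&:=z+\eta+(1-t)\xi_E(e)+te.\end{aligned}$$

For two partners, the cones $E$ are equal or one is a facet of the other. Both families are thus compatible by (3.3). Moreover, $h^0=\Pi$, $h^1=k^0$, and $k^1=J$.

These maps vanish only at the origin. To see this, recall that $\sigma$, $W^\perp$, and $E$ are mutually orthogonal. If $e=0$, both maps equal $z+\eta$, which is zero only when $z=\eta=0$. If $e\ne0$, put $\xi:=\xi_E(e)$, which is nonzero by (3.3). Then

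$$\xi^Th_\sigma^t(z,\eta+e)=(1-t)\xi^TMe+t\|\xi\|^2>0.$$

Also, $(1-t)\xi+te\ne0$ because $E$ is pointed, so $k_\sigma^t(z,\eta+e)\ne0$.

By (D1), the normalized map $\Pi$ has the same degree as $J$. The last assertion follows from (D1), (D2), and homogeneity. ∎

## 4. The Aubin property of the solution mapping.

We first prove an implicit function theorem. When $\Lambda$ is convex, it reduces to the polyhedral case of Robinson's theorem [21].

THEOREM 4.1. *Let $\Psi:\mathbb R^{2l}\times\mathbb R^d\to\mathbb R^l$ be continuously differentiable with $\Psi(w^*,p^*)=0$. Suppose that the matching condition holds at $w^*$ and that $\Pi:=\Psi'_w(w^*,p^*)$ is coherent. Then*

$$p\mapsto\{w\in\Gamma\mid\Psi(w,p)=0\}$$

*has a Lipschitz $m$-valued localization at $(p^*,w^*)$, whose value at $p^*$ is $w^*$ repeated $m$ times. The same holds for each sheet $\Sigma$, with $w^*+|\Sigma|$ and $m_\Sigma$ in place of $\Gamma$ and $m$.*

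*Proof.* Translate $w^*$ to the origin. Choose $c>0$ with $\|\Pi w\|\ge2c\|w\|$ on the span of every cell. Choose a cube $B=[-\rho,\rho]^{2l}$ on which $\Gamma=\widehat\Gamma$, and a ball $P$ about $p^*$, such that

$$\|\Psi'_w-\Pi\|\le c\ \text{ on }B\times P,\qquad\|\Psi(0,p)\|<c\rho\ \text{ on }P.$$

Since cells are convex,

$$\|\Psi(w,p)-\Psi(w',p)\|\ge c\|w-w'\|\qquad(w,w'\in C_\sigma\cap B,\ p\in P).\tag{4.1}$$

The Jacobian determinant of $\Psi(\cdot,p)$ on $C_\sigma\cap B$ has the sign of $\delta_\sigma$, since the segment from $\Pi$ to $\Psi'_w$ consists of maps that are invertible on the span of the cell.

Write $\deg:=\sum_\Sigma\varepsilon_\Sigma\deg_\Sigma$. For $w\in\Gamma\cap\partial B$ and $t\in[0,1]$, we have

$$\|(1-t)\Pi w+t\Psi(w,p)\|\ge c\|w\|-\|\Psi(0,p)\|>0.$$

Thus $\deg(\Psi(\cdot,p),B,0)=m$ by Theorem 3.2.

Let $B'\subseteq B$ be a cube with no solution on its boundary. The images of the facets of the cells have measure zero. By (D1) and (D2), for almost every sufficiently small $q$,

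$$\deg(\Psi(\cdot,p),B',0)=\#\{w\in\Gamma\cap B'\mid\Psi(w,p)=q\}.\tag{4.2}$$

By (4.1), each cell contains at most one solution in $B$. Give each solution $w$ the weight $\mu(w,p):=\deg(\Psi(\cdot,p),B_w,0)$, where $B_w$ is a small cube centered at $w$. By compactness, the points counted in (4.2) approach the solutions as $q\to0$. Hence the weight does not depend on the small cube, and the left side of (4.2) is the total weight of the solutions in $B'$.

Every neighborhood of $w$ in a cell containing $w$ has an image of positive measure. Thus (4.2) also gives $\mu(w,p)\ge1$. Listing each solution according to its weight defines an $m$-valued function $s$ on $P$. By (4.1), $s(p^*)$ lists only the origin.

Fix $p\in P$. Choose the cubes $B_w$ disjoint and so small that $B_w$ meets only cells containing $w$. For $p'$ near $p$, (D1) shows that the solutions in $B_w$ have total weight $\mu(w,p)$. These account for all of $s(p')$. Each such solution $w'$ shares a cell with $w$, so

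$$c\|w'-w\|\le\|\Psi(w,p')\|=\|\Psi(w,p')-\Psi(w,p)\|\le\ell\|p'-p\|,\tag{4.3}$$

where $\ell$ bounds $\|\Psi'_p\|$ on $B\times P$. Thus $s$ is continuous and has pointwise Lipschitz constant at most $\ell/c$ everywhere. Applying this bound along segments shows that $s$ is Lipschitz on the convex set $P$. The proof for one sheet is identical. ∎

We can now state the main result. It extends the theorem of Dontchev and Rockafellar [4] to every finite union of convex polyhedra.

THEOREM 4.2. *Let $\Lambda\subseteq\mathbb R^l$ be a finite union of convex polyhedra, let $w^*\in\operatorname{gph}\mathcal N_\Lambda$, and let $\Phi:\mathbb R^{2l}\to\mathbb R^l$ be continuously differentiable. Put $q^*:=\Phi(w^*)$ and $\Pi:=\Phi'(w^*)$. For the mapping $S$ in* (1.2), *the following are equivalent.*

(a) *$S$ has the Aubin property at $(q^*,w^*)$.*

(b) *$\Pi:\widehat\Gamma\to\mathbb R^l$ is open.*

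(c) *The matching condition holds at $w^*$, and $\Pi$ is coherent.*

(d) *$S$ has a Lipschitz $k$-valued localization at $(q^*,w^*)$ for some $k$.*

*In this case one can take $k=m$, the multiplicity of $\Lambda$ at $w^*$, and the $m$ values are distinct for almost every $q$ near $q^*$. In particular, this number of solutions does not depend on $\Phi$.*

*Proof.* Assume (a). By Propositions 2.1 and 2.2, the mapping $q\mapsto\widehat\Gamma\cap\Pi^{-1}(q)$ has the Aubin property at $(0,0)$. Hence $\Pi$ is open at all points of $\widehat\Gamma$ near the origin, and homogeneity gives (b).

Theorem 3.1 shows that (b) implies (c). Theorem 4.1, with $\Psi(w,q)=\Phi(w)-q$, shows that (c) implies (d) with $k=m$. Clearly (d) implies (a). Finally, by (D2), the $m$ values are distinct when $q$ avoids the images of the facets of the cells. ∎

The next theorem shows that, under the Aubin property, uniqueness and the existence of continuous selections are also independent of $\Phi$. Call a sheet *convex* if $|\Sigma|=\operatorname{gph}\mathcal N_K$ for a convex polyhedral cone $K$.

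THEOREM 4.3. *Suppose that the equivalent conditions of Theorem* 4.2 *hold.*

(i) *A sheet $\Sigma$ is convex if and only if $m_\Sigma=1$.*

(ii) *The system is strongly regular if and only if $m=1$. This holds if and only if $\Gamma$ coincides near $w^*$ with the normal cone graph of a convex polyhedron.*

(iii) *There is a continuous selection $s(q)\in S(q)$ near $q^*$ with $s(q^*)=w^*$ if and only if some sheet is convex.*

*Proof.* (i) For a closed convex cone $K$, the map $J:\operatorname{gph}\mathcal N_K\to\mathbb R^l$ is a bijection. Hence a convex sheet has $m_\Sigma=1$.

Conversely, let $m_\Sigma=1$. By Theorem 4.1 and homogeneity, $J:|\Sigma|\to\mathbb R^l$ has a continuous inverse $q\mapsto(z(q),\eta(q))$. On $J(C_\sigma)$ we have $z(q)=P_\sigma q$. Subdividing the segment $[q',q]$ gives $z(q)-z(q')=R(q-q')$, where $R$ is a convex combination of orthogonal projections. Therefore

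$$(z(q)-z(q'))^T(\eta(q)-\eta(q'))=(q-q')^TR(I-R)(q-q')\ge0.$$

Apply this to the points $(z,0)$ and $(0,\eta)$, where $z\in\sigma$, $\eta\in D_\tau$, and $\sigma,\tau\in\Sigma$. It gives $z^T\eta\le0$. If $K$ is the convex hull of the members of $\Sigma$, it follows that $|\Sigma|\subseteq\operatorname{gph}\mathcal N_K$. Since $J$ maps both sets bijectively onto $\mathbb R^l$, they are equal.

(ii) The first equivalence follows from Theorem 4.2. If $m=1$, then $\widehat\Gamma=\operatorname{gph}\mathcal N_K$ by (i). Since $y^*\perp K$, the set $\Gamma$ agrees near $w^*$ with $\operatorname{gph}\mathcal N_{z^*+K}$. Conversely, $J$ is injective on the normal cone graph of any convex set, which gives $m=1$.

(iii) A convex sheet gives a Lipschitz selection by Theorem 4.1. Conversely, a continuous selection $s$ is Lipschitz near $q^*$ by (4.3). By the Arzelà–Ascoli theorem, the maps $q\mapsto(s(q^*+tq)-w^*)/t$ converge locally uniformly along some sequence $t\downarrow0$. The limit $\hat s:\mathbb R^l\to\widehat\Gamma$ is continuous and satisfies $\Pi\hat s(q)=q$.

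Let $Z$ be the union of the faces of codimension at least two of all cells and of the intersections in Lemma 3.1(iv). Put $X:=\widehat\Gamma\setminus\Pi^{-1}(\Pi Z)$. Near a point of $X$, the set $\widehat\Gamma$ consists of one cell or two partner cells. By coherence, $\Pi$ is locally injective there. Hence the nonempty set

$$\{w\in X\mid\hat s(\Pi w)=w\}$$

is open and closed in $X$.

Each $X\cap|\Sigma|$ is connected, because only finitely many polyhedra of dimension at most $l-2$ have been removed from each cell, and partners share a facet. Thus the displayed set contains $X\cap|\Sigma|$ for some $\Sigma$. Almost every $q$ then has at most one preimage in $|\Sigma|$. Theorem 3.2 gives $m_\Sigma=1$. ∎

Sheets that are not convex occur in every dimension $l\ge2$.

*Example* 4.1. Let $l\ge2$ and $k\ge1$, and put

$$a_i:=(-1)^i(1,i,\dots,i^{l-1})^T,\qquad i=1,\dots,2k+l-1.$$

Any $l$ of these vectors are linearly independent. By Gale's lemma [7], in the form proved in [17, section 3.5], every $z\ne0$ satisfies $a_i^Tz>0$ for at least $k$ indices. Consider

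$$\min\ \tfrac12\|z-q\|^2\quad\text{s.t.}\quad z\in\Lambda:=\{z\mid a_i^Tz\le0\text{ for all but at most }k\text{ indices}\}.$$

Its stationarity system is (1.2) with $\Phi=J$. Take $w^*=(0,0)$, which corresponds to the unique global minimizer for $q=0$.

The set $\Lambda$ is the union of the pointed cones $\Lambda_I:=\{z\mid a_i^Tz\le0,\ i\notin I\}$ with $|I|=k$. A nonzero $z\in\Lambda_I$ has $a_i^Tz>0$ exactly for $i\in I$, so these cones meet only at the origin. Their faces form a fan. Every nonzero face belongs to $\mathcal A$, and (M1) holds at each of its nonzero facets.

An extreme ray $\mathbb R_+r$ is orthogonal to exactly $l-1$ of the vectors $a_i$. Of the remaining products $a_i^Tr$, exactly $k$ are positive and $k$ are negative. Hence $-\mathbb R_+r$ is also a member of the fan, with the same normal cone. This is (M2). By Theorem 4.2, $S$ has the Aubin property.

By (M1), (M2), and Lemma 3.1(iii), every sheet contains two opposite rays and a member of dimension two. If a sheet were convex, its cone $K\subseteq\Lambda$ would contain a line and have dimension at least two. The connected set $K\setminus\{0\}$ would then lie in one pointed cone $\Lambda_I$, which is impossible. Thus *$S$ has no continuous selection through the origin*.

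For $l=2$, the cones $\Lambda$ and $-\Lambda$ tile the plane, and each of the $2(2k+1)$ rays contributes $1/4$ to (3.1). Hence $m=\frac12+\frac{2k+1}2=k+1$. Every multiplicity therefore occurs in the plane.

## 5. Applications to $(\mathrm{MPGC}_p)$ and $(\mathrm{MPEC}_p)$.

Let $(x^*,y^*)\in\mathcal K(0,0)$, and put

$$z^*:=F(x^*,p^*),\quad A:=F'_x(x^*,p^*),\quad Q:=\nabla_x^2L(x^*,p^*;y^*),\quad X_\sigma:=\{d\mid Ad\in V_\sigma\}.$$

The following result complements the calmness theorem [12, Theorem 4.2] by giving existence and a count of the perturbed stationary pairs. No constraint qualification is assumed in advance.

THEOREM 5.1. *The mapping $\mathcal K$ has the Aubin property at $((0,0),(x^*,y^*))$ if and only if the following hold.*

(i) *The matching condition holds at $(z^*,y^*)$.*

(ii) *$\operatorname{range}A+V_\sigma=\mathbb R^l$ for every $\sigma\in\mathcal A$.*

(iii) *The quadratic form $Q$ is nondegenerate on every $X_\sigma$, $\sigma\in\mathcal A$, and its number of negative eigenvalues there is constant on each sheet.*

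*In this case, $\mathcal K$ and the mapping from $p$ to the stationary pairs of* $(\mathrm{MPGC}_p)$ *have Lipschitz $m$-valued localizations. If $x^*$ is a local minimizer, then* (iii) *can be replaced by positive definiteness of $Q$ on every $X_\sigma$, $\sigma\in\mathcal A$.*

*Proof.* Use the set $\mathbb R^n\times\Lambda$ with the fan $\{\mathbb R^n\times\sigma\}$. This leaves the matching condition, the sheets, and $m$ unchanged. Points of its normal cone graph have the form $((x,z),(0,y))$, and we take

$$\Phi:=(\nabla_xL(x,p^*;y),\ z-F(x,p^*)).$$

The solutions of $\Phi=(a,b)$ correspond to the elements of $\mathcal K(a,b)$ through $z=F(x,p^*)+b$. This correspondence preserves the local Lipschitz properties under discussion.

Let the columns of $Y$ and $Z$ be orthonormal bases of $V_\sigma^\perp$ and $X_\sigma$, respectively, and put $A_\sigma:=Y^TA$. Eliminating the identity block belonging to $V_\sigma$ gives

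$$\delta_\sigma=\det\begin{pmatrix}Q&A_\sigma^T\\-A_\sigma&0\end{pmatrix}.$$

This is zero unless $A_\sigma$ is onto, which is condition (ii). If $A_\sigma$ is onto, block elimination gives

$$\delta_\sigma=\det(A_\sigma A_\sigma^T)\det(Z^TQZ).$$

The spaces $X_\sigma$ of two partners are equal, or one is a hyperplane in the other. Their numbers of negative eigenvalues thus differ by at most one. For nondegenerate restrictions, these numbers are equal exactly when the determinants have the same sign. Hence coherence is equivalent to (ii) and (iii). Theorem 4.2, and Theorem 4.1 with $p$ allowed to vary, prove the first two assertions.

Finally, suppose that $x^*$ is a local minimizer and that (i)–(iii) hold. In a given sheet, choose $\sigma$ of least dimension, and consider all members of the sheet with span $V_\sigma$. Each of their facets satisfies (M2). The boundary of their union in $V_\sigma$ therefore lies in finitely many cones of codimension at least two. Such cones cannot separate $V_\sigma$, so the union is $V_\sigma$.

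Thus $z^*+V_\sigma\subseteq\Lambda$ near $z^*$. Consequently, $x^*$ is a local minimizer subject to the equality constraint $F(x,p^*)-z^*\in V_\sigma$. This constraint is regular by (ii) and has multiplier $y^*$. The classical second-order necessary condition makes $Q$ positive semidefinite on $X_\sigma$. By (iii), it is positive definite on $X_\tau$ for every $\tau$ in the sheet. Conversely, positive definiteness implies (iii). ∎

The original conclusion of Dontchev and Rockafellar remains true for a large nonconvex class, the facial disjunctive sets of Balas [1].

THEOREM 5.2. *Suppose that $T=\mathcal T_\Lambda(z^*)$ is a union of faces of a convex polyhedral cone. Then the matching condition holds if and only if*

$$y^*\in\widehat{\mathcal N}_\Lambda(z^*)\quad\text{and}\quad K:=T\cap\{y^*\}^\perp\ \text{is convex}.$$

*In this case $m=1$. Hence, for every continuously differentiable $\Phi$, the Aubin property of* (1.2) *at $(\Phi(w^*),w^*)$ is equivalent to strong regularity.*

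*Proof.* Let $\mathcal P$ consist of the faces of the given cone that lie in $T$. Its smallest member $\sigma_0$ is the lineality space of that cone. Each $N_\sigma$ contains the normal cone of the given cone along $\sigma$. Thus all members are visible, and (M2) never occurs.

If $y^*\in T^\circ$, the members orthogonal to $y^*$ form a fan with union $K$. Comparing (2.1) for this fan with (2.3), and using Proposition 2.2, gives

$$\widehat\Gamma=\operatorname{gph}\mathcal N_K.\tag{5.1}$$

If $K$ is also convex, then $J$ is a homeomorphism from $\widehat\Gamma$ onto $\mathbb R^l$. The matching condition follows from Theorem 3.1.

Conversely, assume the matching condition. Repeated use of (M1) gives $\sigma_0\in\mathcal A$, so $y^*\in N_{\sigma_0}=T^\circ$. Let $q\in\sigma_0+D_{\sigma_0}$, and suppose that $q=z+\eta$ with $(z,\eta)\in C_\sigma$. The component $z_1$ of $z$ orthogonal to $\sigma_0$ lies in $\sigma$. Since $D_{\sigma_0}\subseteq\sigma^\circ$, we have

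$$\|z_1\|^2=z_1^Tq\le0.$$

Hence $z=P_{\sigma_0}q$. Every point of a full-dimensional cone thus has exactly one preimage under $J$, so $m=1$. By Theorem 4.3(i) and (5.1), $K$ is convex. ∎

The theorem covers complementarity and vertical complementarity constraints, since the corresponding sets are unions of faces of orthants. We give the explicit result for

$$(\mathrm{MPEC}_p)\qquad\min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\quad h(x,p)=0,\quad0\le G(x,p)\perp H(x,p)\ge0,$$

with twice continuously differentiable data. Here $F=(g,h,-G,-H)$ and $y^*=(\lambda,\mu,u,v)$. An index $i$ is *biactive* if $G_i=H_i=0$ at $(x^*,p^*)$. A constraint function is *active* if it vanishes there. An active function is *weakly active* if its multiplier is zero and it is some $g_i$, or some $G_i$ or $H_i$ with $i$ biactive.

COROLLARY 5.1. *For* $(\mathrm{MPEC}_p)$, *the Aubin property of $\mathcal K$ at an M-stationary pair is equivalent to strong regularity. Both hold if and only if the following conditions hold.*

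(i) *$u_i\ge0$, $v_i\ge0$, and $u_i+v_i>0$ for every biactive $i$.*

(ii) *The gradients of the active constraint functions are linearly independent.*

(iii) *For every set of active functions that omits only weakly active ones, $Q$ is nondegenerate on the common null space of their gradients. Its number of negative eigenvalues is the same for all these sets.*

*Proof.* For a biactive pair, $(u_i,v_i)$ is a regular normal exactly when both components are nonnegative. The corresponding factor of $K$ is then a point, a ray, or the whole complementarity cone, according as two, one, or none of them are positive. Thus (i) is the matching condition, by Theorem 5.2. Under (i), the set $\mathcal A$ consists of the faces of $K$ and forms one sheet. Conditions (ii) and (iii) are then those of Theorem 5.1. ∎

Condition (i) says that $y^*$ is a strong (S-) multiplier with empty bidegenerate index set. This is the multiplier hypothesis used for calmness of S-stationary pairs in [12, Theorem 5.6]. Corollary 5.1 shows that it is necessary for the Aubin property of M-stationary pairs, whatever the second derivatives are. In contrast to [11], linear independence is a conclusion here, and so is local uniqueness.

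Other constraints can be treated factor by factor. For a product of sets, the normal cone graph and the map $J$ are products. By Theorem 4.2, the matching condition holds exactly when it holds for each factor, and the multiplicities multiply.

*Example* 5.1 (vanishing constraints). The set $\{(a,b)\mid b\ge0,\ ab\le0\}$ is locally convex away from the origin. At the origin, its fan has three rays, generated by $e_2$, $e_1$, and $-e_1$. Their normal cones are $\mathbb R_+e_1$, $\mathbb Re_2$, and $-\mathbb R_+e_2$, respectively. The member $\{0\}$ is not visible. Hence the matching condition holds exactly when $y^*$ is a negative multiple of $e_2$, and then $m=1$. The Aubin property is therefore equivalent to strong regularity for vanishing constraints as well.

*Example* 5.2 (cardinality and switching constraints). Let $\Lambda$ consist of the vectors with at most $s$ nonzero entries. Then $\Gamma=\bigcup_{|I|=s}\mathbb R^I\times(\mathbb R^I)^\perp$, and (M2) always holds. The sheets correspond to the sets $I$ that contain the support of $z^*$ and avoid the support of $y^*$. They are all convex. If these supports have $i$ and $j$ elements, respectively, then

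$$m=\binom{l-i-j}{s-i}.$$

Under the Aubin property, the stationary pairs locally form exactly this many single-valued Lipschitz branches. A switching constraint is the case $l=2$, $s=1$.

## 6. Concluding remarks.

For a finite union of convex polyhedra, the set and the reference pair determine whether the Aubin property is possible, how many solutions it produces, and whether a continuous selection exists. The functions in the system enter only through the signs of finitely many determinants.

Two restrictions should be kept in mind. First, the results concern stationary pairs under canonical perturbations. The mapping of stationary points alone can be Lipschitz when the multipliers are not, and we have not characterized that situation. Second, the proofs use polyhedrality throughout. Already for piecewise quadratic functions, the Aubin property of the stationary points does not imply uniqueness [18]. We do not know whether an analogue of Theorem 4.2 holds for rank constraints or semidefinite complementarity constraints.

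## REFERENCES

[1] E. Balas, *Disjunctive programming*, Ann. Discrete Math., 5 (1979), pp. 3–51.

[2] L. Chen, R. Chen, D. Sun, and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, Math. Program., published online, 2025.

[3] C. De Lellis and E. N. Spadaro, *Q-valued functions revisited*, Mem. Amer. Math. Soc., 211 (2011), no. 991.

[4] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[6] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *The dimension of semialgebraic subdifferential graphs*, Nonlinear Anal., 75 (2012), pp. 1231–1245.

[7] D. Gale, *Neighboring vertices on a convex polyhedron*, in Linear Inequalities and Related Systems, Princeton University Press, Princeton, NJ, 1956, pp. 255–263.

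[8] D. Gale and H. Nikaido, *The Jacobian matrix and global univalence of mappings*, Math. Ann., 159 (1965), pp. 81–93.

[9] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, preprint, arXiv:2602.05684, 2026.

[10] M. S. Gowda and R. Sznajder, *On the Lipschitzian properties of polyhedral multifunctions*, Math. Program., 74 (1996), pp. 267–278.

[11] H. Günzel, D. Hernández Escobar, and J.-J. Rückmann, *MPCC: Strong stability of M-stationary points*, Set-Valued Var. Anal., 29 (2021), pp. 645–659.

[12] L. Guo, G.-H. Lin, and J. J. Ye, *Stability analysis for parametric mathematical programs with geometric constraints and its applications*, SIAM J. Optim., 22 (2012), pp. 1151–1176.

[13] A. D. Ioffe, *On variational inequalities over polyhedral sets*, Math. Program., 168 (2018), pp. 261–278.

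[14] H. Th. Jongen, V. Shikhman, and S. Steffensen, *Characterization of strong stability for C-stationary points in MPCC*, Math. Program., 132 (2012), pp. 295–308.

[15] A. B. Levy and B. S. Mordukhovich, *Coderivatives in parametric optimization*, Math. Program., 99 (2004), pp. 311–327.

[16] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, preprint, 2025.

[17] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[18] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[19] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials*, preprint, arXiv:2611.17164, 2026.

[20] D. Ralph, *A new proof of Robinson's homeomorphism theorem for PL-normal maps*, Linear Algebra Appl., 178 (1993), pp. 249–260.

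[21] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[22] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[24] V. Shikhman, *Topological approach to mathematical programs with switching constraints*, preprint, arXiv:2012.02438, 2020.

[25] V. Shikhman and S. Lämmel, *Cardinality-constrained optimization problems in general position and beyond*, preprint, arXiv:2106.08083, 2021.
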